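\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\piref}{\pi_{\mathtt{ref}}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Vstar}{V^{\star}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\What}{\widehat{W}}
\newcommand{\Cact}{C_{\mathsf{act}}}
\newcommand{\Cchi}{C_{\chi^2}}
\newcommand{\TV}{D_{\mathsf{TV}}(\muhat,\pistar_H)}
\newcommand{\chis}{D_{\chi^2}(\pistar_h\,\|\,\pihat_h)}

\title{Add a Bonus, Induct Backward:\\
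A Short Analysis of Sequential Monte Carlo\\ for Language Model Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) steers a language model by resampling partial
generations according to an imperfect reward model. Golowich et al.\ (2026)
proved that $N$ particles give sampling error $O(H/\sqrt N)$ over $H$ steps,
assuming only bounded action-level coverage and bounded $\chi^2$-divergences.
We prove their theorem by one backward induction, which shows that the
probability of any output event is at most the value of that event under a
reward with added bonuses. The proof needs no auxiliary lemmas. It never
introduces the normalizing-constant estimator around which the original proof
is built. Changing the bonus also recovers their guarantees for heavy-tailed
errors and for SMC with rejection sampling.
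\end{abstract}

\section{Introduction}

A language model can be steered at inference time by growing many responses in
parallel, duplicating the promising ones and discarding the rest. Sequential
Monte Carlo (SMC) is a standard way to do this \citep{lew,zhao}. Since
``promising'' is judged by a learned score, one might expect the errors of that
score to compound over a long response. \citet{golowich} showed that
polynomially many particles suffice, even if the score is accurate only on
average.

Their proof reaches the output of SMC indirectly. It forms the product of the
average weights from all rounds, proves that this product makes particle
estimates unbiased, bounds the sampling error by the deviation of the product,
and controls that deviation with a martingale decomposition. Yet the sampler
never uses this product. This suggests a question:

\begin{center}
\emph{Can the output distribution of SMC be bounded directly, one round at a time?}
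\end{center}

We show that it can, with no loss in the bound or the hypotheses.

\subsection{Setting: Sampling with an Approximate Value Function}

A base model $\piref$ generates a sequence $a_{1:H}$ of actions. For a reward
$r^\star\ge0$, the target is
$\pistar_H(a_{1:H})\propto\piref(a_{1:H})\,r^\star(a_{1:H})$. The ideal score
of a prefix is its expected final reward $\Vstar(a_{1:h})$ under $\piref$. The
algorithm sees only an approximation $\Vhat$, called a \emph{process reward
model} (PRM). Tilting the law of $a_{1:h}$ by $\Vstar$ and by $\Vhat$ gives
distributions $\pistar_h$ and $\pihat_h$, respectively.

\subsection{Theoretical Contributions: A Direct Analysis of the Output}

\paragraph{Contribution I: A single induction for SMC.}
We give a new proof of the main theorem of \citet[Theorem~1.1]{golowich}.

\begin{theorem}[Corollary of Theorem~\ref{thm:main}]\label{thm:intro}
Assume that
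$\pistar(a_{h+1}\mid a_{1:h})\le\Cact\,\piref(a_{h+1}\mid a_{1:h})$ for every
prefix and action, and that $\chis\le\Cchi$ for every $h$. Then the output law
$\muhat$ of $N$-particle SMC obeys
\[
\TV\le\sqrt{\frac{H^2\Cact(\Cchi+1)}{N}}.
\]
\end{theorem}

We fix an event and compare the conditional probability that the output lands
in it with an \emph{optimistic} value function, that is, one whose reward
includes a bonus at each step. The comparison is an inequality that is
homogeneous in the particle weights. The random normalization in SMC therefore
cancels in every round, and no product of normalizations has to be tracked.

\paragraph{Contribution II: Other guarantees from other bonuses.}
The same induction gives two further upper bounds of \citet{golowich}: one for
heavy-tailed PRM errors (Theorem~\ref{thm:tail}) and one for SMC with rejection
sampling (Theorem~\ref{thm:rs}).

\paragraph{Roadmap.}
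Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:theory} states
the results and explains the invariant. Appendix~\ref{app:prior} compares the
argument with earlier ones. The whole proof of the main theorem is
Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We use the general Markov setting of \citet{golowich}. The kernel $\piref$
drives a chain $x_0,\dots,x_H$ through disjoint spaces
$\cX_0=\{\perp\},\cX_1,\dots,\cX_H$, and $\pi_h$ is the law of $x_h$. Language
models are the case $x_h=a_{1:h}$. For a measure $\nu$ and a function $g$, write
\[
\nu(g):=\int g\,d\nu,\qquad Pg(x):=\E_{x'\sim\piref(\cdot\mid x)}[g(x')].
\]
The value function is given by $\Vstar=r^\star$ on $\cX_H$ and
$\Vstar=P\Vstar$ on the earlier spaces. The PRM is a function $\Vhat\ge0$ that
agrees with $r^\star$ on $\cX_H$. We put $\pistar_h\propto\Vstar\pi_h$ and
$\pihat_h\propto\Vhat\pi_h$ for $0\le h\le H$, where the normalizing constants
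are positive and finite.

\paragraph{Normalization.}
Rescaling $r^\star$, or rescaling $\Vhat$ by one constant on each $\cX_h$,
changes neither these distributions nor the output of SMC. We therefore take
$\pi_h(\Vstar)=\pi_h(\Vhat)=1$ for all $h$; in particular
$\Vstar(\perp)=\Vhat(\perp)=1$. Then $\rho:=\Vstar/\Vhat$, with $0/0:=0$, is the
density ratio of $\pistar_h$ to $\pihat_h$. If $\chis$ is finite, then $\Vstar$
vanishes wherever $\Vhat$ does on $\cX_h$,\footnote{This holds up to a
$\pi_h$-null set. The particles almost surely avoid any such set, by induction
on $h$, because each parent is one of finitely many earlier particles.} and
\[
\pi_h(\Vhat\rho^2)=1+\chis .
\]

\section{Theoretical Analysis by Backward Induction}\label{sec:theory}

\subsection{The Guarantee for SMC}

\begin{algorithm}[ht]
\caption{Sequential Monte Carlo with $N$ particles}\label{alg:smc}
\begin{algorithmic}
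\State Start from $\nuhat_0=\delta_\perp$.
\For{$h=1,\dots,H$}
\State Independently for $i=1,\dots,N$, draw a parent
$\tilde x^i_{h-1}\sim\nuhat_{h-1}$ and a child
$x^i_h\sim\piref(\cdot\mid\tilde x^i_{h-1})$.
\State Put $w^i_h=\Vhat(x^i_h)/\Vhat(\tilde x^i_{h-1})$,
\ $W_h=\sum_i w^i_h$, \ and $\nuhat_h=W_h^{-1}\sum_i w^i_h\,\delta_{x^i_h}$.
\EndFor
\State \textbf{Output} a draw from $\nuhat_H$.
\end{algorithmic}
\end{algorithm}

Let $\muhat$ be the law of the output of Algorithm~\ref{alg:smc}. If some $W_h$
is zero, we set $\nuhat_h=\dots=\nuhat_H=0$ and allow any output, including a
failure symbol adjoined to $\cX_H$. When this cannot happen,
$\muhat=\E[\nuhat_H]$.

\begin{assumption}[Action-level coverage]\label{asmp:act}
Every transition $x\to x'$ of $\piref$ satisfies
$\Vstar(x')\le\Cact\Vstar(x)$.
\end{assumption}

Since $\pistar(x'\mid x)=\piref(x'\mid x)\Vstar(x')/\Vstar(x)$, this is the
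first hypothesis of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
If Assumption~\ref{asmp:act} holds, then for every $N\ge1$,
\[
\TV\le\frac12\sqrt{\frac{\Cact}{N}}\;\sum_{h=0}^{H-1}\sqrt{1+\chis}.
\]
\end{theorem}

Bounding each divergence by $\Cchi$ gives Theorem~\ref{thm:intro}. Also, since
$\sqrt{1+t}\le1+\sqrt t$ and $\pistar_0=\pihat_0$, the sum is at most
$H+\sum_{h=1}^{H-1}\sqrt{\chis}$. This gives the general form of the result,
Theorem~3.2 of \citet{golowich}.

\paragraph{The invariant.}
Fix an event $A$, and let $p_h$ be the probability that the output lies in $A$
given the first $h$ rounds. Let $U$ be the value function of the reward
$r^\star\mathbf 1_A$. If the remaining rounds had no sampling noise, $p_h$ would
equal $\nuhat_h(U/\Vhat)/\nuhat_h(\Vstar/\Vhat)$. We add a small bonus to $U$ at
each step to pay for the noise, and prove
\[
p_h\cdot\nuhat_h(\Vstar/\Vhat)\le\nuhat_h(U/\Vhat).
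\]
At $h=0$ this says $\muhat(A)\le U(\perp)$, and $U(\perp)$ is $\pistar_H(A)$
plus the expected bonuses. These expectations are taken under the base chain,
which is why average-case accuracy of the PRM is enough.

\subsubsection{Heavy-Tailed Errors}

A different bonus gives Theorem~3.5 of \citet{golowich}, in which the
$\chi^2$-divergences may be infinite.

\begin{theorem}\label{thm:tail}
If Assumption~\ref{asmp:act} holds, then for all $M,N\ge1$,
\[
\TV\le\frac H2\sqrt{\frac{M\Cact}{N}}+\sum_{h=1}^{H-1}\pistar_h\{\rho>M\}.
\]
\end{theorem}

\subsection{Beyond SMC: Rejection Sampling}

\citet{golowich} also introduce a variant, SMC-RS. In round $h$ it repeatedly
draws $x\sim\nuhat_{h-1}$ and $x'\sim\piref(\cdot\mid x)$, and accepts $x'$ with
probability $\Vhat(x')/(\eta\Vhat(x))$. Then $\nuhat_h$ is the empirical measure
of the first $N$ accepted points. (A round in which acceptance is impossible is
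treated like $W_h=0$ above.) A third bonus gives their Theorem~3.8.

\begin{theorem}\label{thm:rs}
If every transition $x\to x'$ satisfies $\Vhat(x')\le\eta\Vhat(x)$, then the
output law $\muhat$ of SMC-RS obeys
\[
\TV\le\frac1{2\sqrt N}\sum_{h=1}^H\sqrt{\chis}.
\]
\end{theorem}

\section{Discussion}

Each of the three guarantees comes from choosing a bonus that covers the noise
of one round. We close with two limits of the argument.
\begin{itemize}
\item It does not narrow the gap between the upper and lower bounds of
\citet{golowich}. One possible source of slack is that we bound each conditional
variance of $p_h$ by $1/4$, although their expectations \emph{sum} to at most
$1/4$.
\item It does not cover the restart scheme in their Theorem~3.6, whose output
rule itself uses the product of the weights.
\end{itemize}

\begin{thebibliography}{10}

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos.
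Minimax regret bounds for reinforcement learning.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Chatterjee and Diaconis(2018)]{chatterjee}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 28(2):1099--1135, 2018.

\bibitem[Del~Moral(2004)]{delmoral}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with
Applications}. Springer, 2004.

\bibitem[Golowich et~al.(2026)]{golowich}
N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster,
and A.~Krishnamurthy.
Reject, resample, repeat: Understanding parallel reasoning in language model
inference. arXiv:2603.07887, 2026.

\bibitem[Hartley and Ross(1954)]{hartley}
H.~O. Hartley and A.~Ross.
Unbiased ratio estimators. \emph{Nature}, 174:270--271, 1954.

\bibitem[Huggins and Roy(2019)]{huggins}
J.~H. Huggins and D.~M. Roy.
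Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via
$\infty$-ESS, and an application to particle Gibbs.
\emph{Bernoulli}, 25(1):584--622, 2019.

\bibitem[Lew et~al.(2023)]{lew}
A.~K. Lew, T.~Zhi-Xuan, G.~Grand, and V.~K. Mansinghka.
Sequential Monte Carlo steering of large language models using probabilistic
programs. arXiv:2306.03081, 2023.

\bibitem[Schweizer(2012)]{schweizer}
N.~Schweizer.
Non-asymptotic error bounds for sequential MCMC methods in multimodal settings.
arXiv:1205.6733, 2012.

\bibitem[Zhao et~al.(2024)]{zhao}
S.~Zhao, R.~Brekelmans, A.~Makhzani, and R.~Grosse.
Probabilistic inference in language models via twisted sequential Monte Carlo.
arXiv:2404.17546, 2024.

\bibitem[Zhu and Lu(2026)]{zhu}
Y.~Zhu and Y.~Lu.
On the power of (approximate) reward models for inference-time scaling.
arXiv:2602.01381, 2026.

\end{thebibliography}

\appendix

\section{Comparison with Prior Work}\label{app:prior}

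\paragraph{The original proof \citep[Appendix~C]{golowich}.}
This is the only earlier proof of Theorem~\ref{thm:intro} that we know. It
studies the normalizing-constant estimator $\What_h=\prod_{k\le h}(W_k/N)$ in
four stages:
\begin{enumerate}
\item An induction shows that $\What_h\nuhat_h$ is unbiased (Lemmas~C.1
and~C.2).
\item The sampling error is reduced to the absolute deviation of $\What_H$
(Lemma~C.3).
\item That deviation is split into the increments of the martingale
$\What_h\nuhat_h(\rho)$, and each increment is bounded through its conditional
variance (Proposition~C.4).
\item These random bounds are averaged over the run, using a
$\What_h$-weighted Cauchy--Schwarz inequality and two more applications of
unbiasedness (also Proposition~C.4).
\end{enumerate}
We keep their computation of the mean and variance of a single round. The
estimator, its unbiasedness, the reduction, the martingale decomposition and the
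weighted averaging are all replaced by one invariant. Their argument can also
give the factor $\frac12$ in Theorem~\ref{thm:main}, so our contribution is the
proof and not the bound.

\paragraph{Other analyses of SMC.}
\citet{huggins} and \citet{zhu} obtain sampling error of order $1/N$ under
uniform bounds that the hypotheses of Theorem~\ref{thm:intro} do not supply.
\citet{schweizer} works with the variance of $\What_h$, which can be exponential
in $H$ under these hypotheses \citep[Lemma~C.5]{golowich}.

\paragraph{Sources of the technique.}
Adding bonuses to a value function and proving optimism by backward induction is
standard in reinforcement learning; see, e.g., \citet{azar}. Propagating test
functions backward is standard for Feynman--Kac models \citep{delmoral}. Writing
the bias of a ratio as a covariance goes back to \citet{hartley}. The truncation
in Appendix~\ref{app:tail} follows \citet{chatterjee} and \citet{golowich}. No
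result from these works is assumed below.

\section{Proofs for SMC}

Throughout, $\kappa:=\frac12\sqrt{\Cact/N}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $s_h:=\sqrt{1+\chis}$, which we may assume finite, and fix an event
$A\subseteq\cX_H$. Define a bonus $b$ and a value function $U\ge0$ by
\[
U:=\Vstar\mathbf 1_A\ \text{ on }\cX_H,\qquad\quad
b:=\frac\kappa2\,\Vhat\Bigl(s_h+\frac{\rho^2}{s_h}\Bigr),\quad
U:=b+PU\ \text{ on }\cX_h\quad(h<H).
\]
Since $\pi_h(b)=\kappa s_h$, unrolling the recursion gives
$U(\perp)=\pistar_H(A)+\kappa\sum_{h<H}s_h$. As $A$ is arbitrary, it suffices to
show that $\muhat(A)\le U(\perp)$.

Let $p_h\in[0,1]$ be the conditional probability, given the first $h$ rounds,
that the output lies in $A$. We prove by backward induction that, almost surely,
\begin{equation}\label{eq:inv}
p_h\cdot\nuhat_h(\Vstar/\Vhat)\le\nuhat_h(U/\Vhat).
\end{equation}
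The case $h=0$ is the desired bound. For $h=H$, both sides equal $\nuhat_H(A)$,
because $\Vhat=\Vstar$ on $\cX_H$.

Suppose \eqref{eq:inv} holds at $h$. Condition on the first $h-1$ rounds and
write $\nu:=\nuhat_{h-1}$; if $\nu=0$ there is nothing to prove. For $g\ge0$,
the quantity
\[
S(g):=\frac1N\sum_{i=1}^N\frac{g(x^i_h)}{\Vhat(\tilde x^i_{h-1})}
\]
is an average of $N$ i.i.d.\ terms. Assumption~\ref{asmp:act} gives
$P[(\Vstar)^2]\le\Cact\Vstar\cdot P\Vstar=\Cact(\Vstar)^2$, so
\begin{equation}\label{eq:moments}
\E\,S(g)=\nu(Pg/\Vhat),\qquad
\Var S(\Vstar)\le\frac{\Cact}{N}\,\nu(\rho^2).
\end{equation}
Multiplying \eqref{eq:inv} by $W_h/N$ clears the normalization and gives
\begin{equation}\label{eq:cleared}
p_h\,S(\Vstar)\le S(U).
\end{equation}
(Children with $\Vhat=0$ are absent from \eqref{eq:inv}. They have
$\Vstar=0\le U$, so including them preserves the inequality.)
Finally, $\E\,p_h=p_{h-1}$, and $\Var p_h\le\frac14$ since $p_h\in[0,1]$. Hence
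\begin{align*}
p_{h-1}\cdot\nu(\Vstar/\Vhat)
&=\E[p_h]\;\E[S(\Vstar)]
 &&\text{by \eqref{eq:moments} and }P\Vstar=\Vstar\\
&=\E[p_h\,S(\Vstar)]-\Cov\bigl(p_h,S(\Vstar)\bigr)\\
&\le\E\,S(U)+\tfrac12\sqrt{\Var S(\Vstar)}
 &&\text{by \eqref{eq:cleared} and Cauchy--Schwarz}\\
&\le\nu(PU/\Vhat)+\kappa\sqrt{\nu(\rho^2)}
 &&\text{by \eqref{eq:moments}}\\
&\le\nu(PU/\Vhat)+\nu(b/\Vhat)=\nu(U/\Vhat)
 &&\text{since }\sqrt t\le\tfrac12(s_{h-1}+t/s_{h-1}).
\end{align*}
This is \eqref{eq:inv} at $h-1$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Run the same induction with the bonus
\[
b:=\tfrac12\kappa\sqrt M\,(\Vhat+\Vstar)+\Vstar\,\mathbf 1\{\Vstar>M\Vhat\}.
\]
Then $\pi_h(b)=\kappa\sqrt M+\pistar_h\{\rho>M\}$, and the last term vanishes at
$h=0$. So $U(\perp)-\pistar_H(A)$ equals the claimed bound. We still have
$\Vstar\le U$ wherever $\Vhat=0$, so \eqref{eq:cleared} still follows from
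\eqref{eq:inv}. It remains to check that $-\Cov(p_h,S(\Vstar))\le\nu(b/\Vhat)$.

Write $S(\Vstar)=S'+S''$, where $S'$ keeps the terms whose parent has
$\rho\le M$. As in \eqref{eq:moments},
\[
\Var S'\le\frac{\Cact}{N}\,\nu(\rho^2\mathbf 1\{\rho\le M\})
\le\frac{M\Cact}{N}\,\nu(\rho),\qquad
\E\,S''=\nu(\rho\,\mathbf 1\{\rho>M\}).
\]
Since $S''\ge0$ and $p_h\in[0,1]$, we have $-\Cov(p_h,S'')\le\E\,S''$. Using
$\sqrt t\le(1+t)/2$, we conclude that
\[
-\Cov\bigl(p_h,S(\Vstar)\bigr)
\le\kappa\sqrt{M\nu(\rho)}+\nu(\rho\,\mathbf 1\{\rho>M\})\le\nu(b/\Vhat),
\]
as required. \qed

\section{Proofs for SMC-RS}

\subsection{Proof of Theorem~\ref{thm:rs}}

We may assume that the divergences are finite. Fix $t_1,\dots,t_H>0$ and run the
induction of Appendix~\ref{app:main} with
\[
b:=\frac1{4\sqrt N}\,P\Bigl[\Vhat\Bigl(t_h+\frac{(\rho-1)^2}{t_h}\Bigr)\Bigr]
\quad\text{on }\cX_{h-1}.
\]
Condition on the first $h-1$ rounds, and put $\nu:=\nuhat_{h-1}$ and
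$w:=\nu(P\Vhat/\Vhat)$. If $w=0$, then
$\nu(\Vstar/\Vhat)=\nu(P\Vstar/\Vhat)=0$, and \eqref{eq:inv} holds at $h-1$.
Otherwise the accepted points are i.i.d.\ with law $q$, where
$q(g)=w^{-1}\nu\bigl(P[\Vhat g]/\Vhat\bigr)$. This law is unaffected by the
rescaling in Section~\ref{sec:prelim}.

Now set $S(g):=w\,\nuhat_h(g/\Vhat)$. Multiplying \eqref{eq:inv} by $w$ gives
\eqref{eq:cleared}. Moreover $\E\,S(U)\le\nu(PU/\Vhat)$ and
$\E\,S(\Vstar)=\nu(\Vstar/\Vhat)$, while
\[
\tfrac12\sqrt{\Var S(\Vstar)}
\le\frac{w}{2\sqrt N}\sqrt{q\bigl((\rho-1)^2\bigr)}
\le\frac{w}{4\sqrt N}\,q\Bigl(t_h+\frac{(\rho-1)^2}{t_h}\Bigr)=\nu(b/\Vhat).
\]
The inductive step therefore goes through, and
\[
\muhat(A)-\pistar_H(A)\le\sum_{h=1}^H\pi_{h-1}(b)
=\frac1{4\sqrt N}\sum_{h=1}^H\Bigl(t_h+\frac{\chis}{t_h}\Bigr).
\]
Take the infimum over each $t_h$ and the supremum over $A$. \qed

\end{document}
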